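# Necessary and Sufficient Conditions for a Competitive Equilibrium with Substitutes, with Applications to Matching and Discrete Choice

Claude

*Autonomous unpublished manuscript*

**Abstract.** We characterize the existence of an equilibrium in a balanced supply system with finitely many goods and weak substitutes. Supply may be a continuous function or an upper hemicontinuous correspondence with nonempty compact convex values. An equilibrium satisfying a given monotone price normalization exists if and only if a boundary condition, weak pivotality, holds. This condition is sufficient even without substitutes. An equilibrium exists under every normalization if and only if every aggregation of the system into two composite goods clears, at every price of one of the two. The quantities with this property form a convex set. If it is nonempty, its closure is an intersection of two submodular base polyhedra, and every nonempty such intersection occurs. These results remove two of the four hypotheses in the existence theorem of Chen, Choo, Galichon and Weber (2023) and replace a third by the weakest possible one. We deduce exact existence conditions for full assignment matching models and for nonadditive random utility models with ties.

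## 1 Introduction

This paper asks when a nonseparable supply system can be inverted. Given a finite set of goods $\mathcal Z$, a supply map $Q$ and target quantities $q$, we look for prices $p$ such that

$$Q(p)=q,\qquad \psi(p)=K. \tag{1}$$

The system is balanced: the entries of $Q(p)$ and of $q$ always have the same sum. One equation is thus redundant, and the normalization $\psi(p)=K$ takes its place. The leading case is a numéraire, $p_0=\pi$. Without translation invariance, a solution may exist under one normalization and fail to exist under another.

Chen, Choo, Galichon and Weber (2023, Theorem 1; CCGW hereafter) show that a continuous system has a solution with $p_0=\pi$, for every $\pi$, under four hypotheses:

1. *Weak substitutes.* The supply of a good is nondecreasing in its own price and nonincreasing in the others.
2. *Pivotal substitutes.* Whatever the other prices, each nonempty proper subset of goods is in strict aggregate excess supply once its prices are high enough. It is in strict aggregate shortage once they are low enough.
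3. *Responsiveness.* Each good can be moved strictly above and below its target through its own price.
4. *Triangular bounds.* In some ordering of the goods, each supply has an upper bound that does not depend on later prices and that falls below the target at a low own price.

These conditions are not necessary, and they exclude simple models. The fourth fails for $Q_z(p)=\sum_y(p_z-p_y)$ with three goods. The second fails for the harmonic mean matching function. We give conditions that are both necessary and sufficient under weak substitutes.

**Contributions.** First, we settle existence for a given normalization (theorem 1). Consider normalized prices of which some diverge. *Weak pivotality* asks for one nonempty proper set of goods that is infinitely often not in aggregate shortage. This set must contain the goods whose prices tend to $+\infty$ and exclude those whose prices tend to $-\infty$. The condition is sufficient with no substitutes assumption, and it is necessary under weak substitutes. Supply may be set-valued, and the set of equilibria may be unbounded.

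Second, under weak substitutes, we show that existence for all normalizations reduces to scalar equations (theorem 2). Split the goods into two groups, give each group a common price, and fix one of the two prices. The full system is solvable under every normalization exactly when all these two-good markets can be cleared.

Third, we determine the shape of the set of targets that pass this test (theorem 3). No potential function is assumed, and the range of $Q$ can be nonconvex. Even so, this set is convex. When it is nonempty, its closure is described by two submodular functions, one for high price levels and one for low price levels.

Fourth, we apply the criteria. Consider continuous monotone matching functions that vanish as either fixed effect tends to $-\infty$, with all pairs allowed. A full assignment equilibrium exists for all positive balanced populations exactly when each matching function is unbounded. In random utility models with continuous, strictly increasing utilities, all positive market shares can be inverted exactly when almost every consumer can be made indifferent between each good and the benchmark good.

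**Related Literature.** CCGW is the closest work. It complements the uniqueness theorem of Berry, Gandhi and Haile (2013), and its monotone iteration belongs to the theory of M-functions (Rheinboldt, 1970; see Galichon and Jacquet, 2024, for a survey). Nöldeke and Samuelson (2018) and Galichon, Samuelson and Vernet (2022) prove existence for nonseparable matching and flow models, the latter under a Hall-type condition.

Exact criteria of a different kind come from fixed point theory. For a Lipschitz system with weak substitutes, a small tâtonnement step is nonexpansive in $\ell_1$ (Crandall and Tartar, 1980). Lemmens, Lins and Nussbaum (2018, Theorem 3.4) characterize the nonexpansive maps of a finite-dimensional normed space whose fixed point set is nonempty *and bounded*. Theorems 1 and 2 characterize nonemptiness itself. Boundedness turns out to be exactly what pivotal substitutes adds (proposition 1). Our corollary 4 is in the spirit of their illumination test.

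Replacing a strict boundary inequality by a weak one that is attained has a precedent in the scale-invariant Gauss image problem (Semenov, 2022; Bertrand, 2023). Our sufficiency proof combines two classical devices: the price player of Debreu (1959), and the exceptional sequences of complementarity theory (Smith, 1984; Isac, Bulavski and Kalashnikov, 1997). The exchange argument we use for base polyhedra is standard (Fujishige, 2005; Murota, 2003).

For discrete choice, sufficient conditions for existence appear in Berry (1994), Norets and Takahashi (2013) and, for nonadditive models, Bonnet et al. (2022). For matching with singles, see Galichon, Kominers and Weber (2019). Corollary 3 is a nonlinear version of the matrix scaling theorem of Brualdi (1968) and Menon (1968).

**Organization of the paper.** The general results are in section 2. Sections 3 and 4 treat matching and discrete choice, and section 5 gives closing remarks. Appendix A contains supplementary results, and appendix B contains the proofs.

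## 2 General Framework

Let $\mathcal Z$ be finite with $|\mathcal Z|\ge2$. We take the price space to be $E=\mathbb R^{\mathcal Z}$. Any product of open intervals reduces to this case by an increasing change of variable in each price.

For $S\subseteq\mathcal Z$, write $u(S)=\sum_{z\in S}u_z$ and $S^c=\mathcal Z\setminus S$. Let $1_S$ be the indicator vector of $S$, and let $\mathbf 1=1_{\mathcal Z}$. A *group* is a nonempty proper subset of $\mathcal Z$. We write $\{p>p'\}$ for $\{z:p_z>p'_z\}$, and $p\ll p'$ when $p_z<p'_z$ for all $z$. Fix $c\in\mathbb R$ and let $\Lambda=\{u\in\mathbb R^{\mathcal Z}:u(\mathcal Z)=c\}$.

**Assumption 1.** *The correspondence $Q:E\rightrightarrows\Lambda$ is upper hemicontinuous with nonempty compact convex values, and $q\in\Lambda$.*

An *equilibrium* is a vector $p$ with $q\in Q(p)$. If $Q$ is single-valued, assumption 1 says that it is continuous and balanced.

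**Assumption 2.** *The map $\psi:E\to\mathbb R$ is continuous, $p\ll p'$ implies $\psi(p)<\psi(p')$, and $K\in\psi(E)$.*

A *normalization* is a set $N=\{p:\psi(p)=K\}$ with $(\psi,K)$ as in assumption 2. Possible choices of $\psi(p)$ are $p_0$, $p(\mathcal Z)$, $\min_zp_z$ and $\max_zp_z$. No two points of $N$ are ordered by $\ll$.

**Definition 1** (Weak substitutes). *$Q$ satisfies weak substitutes if, for all $p,p'\in E$, $u\in Q(p)$ and $u'\in Q(p')$,*

$$u(G)\ge u'(G)\quad\text{for } G=\{p>p'\}. \tag{2}$$

Exchanging $p$ and $p'$ and using balance shows that (2) then also holds for $G=\{p\ge p'\}$. For functions, the definition agrees with that of CCGW.

**Lemma 1.** *A continuous function $Q:E\to\Lambda$ satisfies definition 1 if and only if each $Q_x$ is nondecreasing in $p_x$ and nonincreasing in $p_y$ for $y\ne x$.*

*Proof.* See appendix B.1.

### 2.1 Existence under a Given Normalization

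An *escaping sequence* in $N$ is a sequence $(p^k,u^k)$ with $p^k\in N$ and $u^k\in Q(p^k)$, such that each $p^k_z$ has a limit in $[-\infty,+\infty]$ and the sets

$$A=\{z:p^k_z\to+\infty\},\qquad B=\{z:p^k_z\to-\infty\}$$

are not both empty. A group $G$ *separates* the sequence if $A\subseteq G\subseteq B^c$.

**Definition 2** (Weak pivotality). *$Q$ is weakly pivotal around $q$ on $N$ if every escaping sequence in $N$ has a separating group $G$ with $u^k(G)\ge q(G)$ for infinitely many $k$.*

Under weak substitutes, this relaxes pivotal substitutes in three ways. Only normalized prices are tested, the inequality is weak, and the goods with bounded prices may be placed on either side.

**Theorem 1.** *Let assumption 1 hold, and let $N$ be a normalization.*

*(i) If $Q$ is weakly pivotal around $q$ on $N$, then $N$ contains an equilibrium.*

*(ii) If $Q$ satisfies weak substitutes, then $N$ contains an equilibrium if and only if $Q$ is weakly pivotal around $q$ on $N$.*

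*Proof.* See appendix B.2.

Thus, under weak substitutes, existence is decided by aggregate supplies outside any compact set of prices. For part (i), we show that if there is no equilibrium, then some escaping sequence has shortages proportional to the deviations of prices from their mean. Every separating group is then eventually in shortage. For part (ii), comparison with an equilibrium produces the required group.

### 2.2 Existence under Every Normalization

For a group $G$ and $t,s\in\mathbb R$, define

$$w(G,t,s)=t1_G+s1_{G^c},\qquad I_{G,s}=\{u(G):u\in Q(w(G,t,s)),\ t\in\mathbb R\}.$$

The set $I_{G,s}$ is an interval, because an upper hemicontinuous correspondence with nonempty connected values maps connected sets to connected sets.

**Definition 3** (Two-good clearing). *$Q$ satisfies two-good clearing at $q$ if $q(G)\in I_{G,s}$ for every group $G$ and every $s\in\mathbb R$.*

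Only the total supply of $G$ must meet its target. Its composition is unrestricted.

**Theorem 2.** *Under assumption 1 and weak substitutes, the following are equivalent:*

*(i) every normalization contains an equilibrium;*

*(ii) for every $s\in\mathbb R$ there are equilibria $\underline p\ll s\mathbf 1\ll\bar p$;*

*(iii) $Q$ satisfies two-good clearing at $q$.*

*If $Q$ is single-valued, they are also equivalent to:*

*(iv) for every $z\in\mathcal Z$ and $\pi\in\mathbb R$ there is an equilibrium with $p_z=\pi$.*

*Proof.* See appendix B.3.

Under pivotal substitutes, the interval $I_{G,s}$ has points on both sides of $q(G)$. We therefore obtain the following strengthening of Theorem 1 of CCGW.

**Corollary 1.** *A continuous function $Q:E\to\Lambda$ that satisfies weak substitutes and pivotal substitutes around $q\in\Lambda$ has an equilibrium in every normalization.*

Responsiveness is just pivotal substitutes for singletons, whereas the triangular bounds are a real restriction. For normalizations other than a numéraire, CCGW (Corollary 2) also assume connected strict substitutes. Corollary 1 shows that existence does not require it.

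### 2.3 Attainable Quantities

The targets attainable under one normalization need not form a convex set. For example, $(Q_0,Q_1,Q_2)=(-p_1^3,\ p_1+p_1^3,\ -p_1)$ satisfies weak substitutes, and its range on $\{p_0=\pi\}$ is a cubic curve. Hence no system of linear inequalities in $q$ can replace the condition in theorem 1.

Now let $\mathcal D(Q)$ be the set of $q\in\Lambda$ for which every normalization contains an equilibrium. For $S\subseteq\mathcal Z$, define

$$f^+(S)=\inf_{s\in\mathbb R}\ \sup\{u(S):u\in Q(p),\ p\gg s\mathbf 1\},$$

$$f^-(S)=\inf_{s\in\mathbb R}\ \sup\{u(S):u\in Q(p),\ p\ll s\mathbf 1\}.$$

These are the limiting capacities of $S$ at high and at low price levels. For a set function $f$, let

$$\mathcal B(f)=\{q\in\Lambda:q(S)\le f(S)\text{ for all }S\subseteq\mathcal Z\}.$$

A function $f:2^{\mathcal Z}\to\mathbb R\cup\{+\infty\}$ is *submodular* if $f(S\cap S')+f(S\cup S')\le f(S)+f(S')$ for all $S,S'$. If also $f(\emptyset)=0$ and $f(\mathcal Z)=c$, then $\mathcal B(f)$ is called a *base polyhedron*.

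**Theorem 3.** *Let $Q$ satisfy assumption 1 and weak substitutes.*

*(i) The set $\mathcal D(Q)$ is convex and lies in $\mathcal B(f^+)\cap\mathcal B(f^-)$. It contains every $q\in\Lambda$ with $q(G)<\min\{f^+(G),f^-(G)\}$ for all groups $G$.*

*(ii) If $\mathcal D(Q)\ne\emptyset$, then $f^+$ and $f^-$ are submodular, and the closure of $\mathcal D(Q)$ is $\mathcal B(f^+)\cap\mathcal B(f^-)$.*

*(iii) Conversely, every nonempty intersection of two base polyhedra in $\Lambda$ equals $\mathcal D(Q')$ for some continuous function $Q':E\to\Lambda$ with weak substitutes.*

*Proof.* See appendix B.4.

### 2.4 Computation

With a numéraire and single-valued supply, a damped and truncated Jacobi iteration finds an equilibrium without a starting subsolution.

**Algorithm 1.** Fix $T>0$ and keep $p_0=\pi$ throughout.

*Step 0.* Set $p^0_z=-T$ for all $z\ne0$.

*Step $k+1$.* For each $z\neq0$, solve $\rho_z+Q_z(\rho_z,p^k_{-z})-q_z=p^k_z$ for $\rho_z$. Set $p^{k+1}_z=\max\{-T,\min\{T,\rho_z\}\}$.

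**Theorem 4.** *Let $Q:E\to\Lambda$ be a continuous function with weak substitutes, and let $q\in\Lambda$. Algorithm 1 is well defined and converges monotonically. Its limit is an equilibrium whenever there is an equilibrium $p^*$ with $p^*_0=\pi$ and $|p^*_z|<T$ for all $z\ne0$.*

*Proof.* See appendix B.5.

## 3 Application 1: Matching Models with Full Assignment

### 3.1 Framework

Let $\mathcal X$ and $\mathcal Y$ be disjoint nonempty finite sets of types, with positive masses $n$ and $m$ such that $n(\mathcal X)=m(\mathcal Y)$. Let $\mathcal A\subseteq\mathcal X\times\mathcal Y$ be the set of allowed pairs. An equilibrium is a pair of vectors of fixed effects $(a,b)$ such that, for all $x$ and $y$,

$$\sum_{y:xy\in\mathcal A}M_{xy}(a_x,b_y)=n_x,\qquad\sum_{x:xy\in\mathcal A}M_{xy}(a_x,b_y)=m_y. \tag{3}$$

**Assumption 3.** *For each $xy\in\mathcal A$, the function $M_{xy}:\mathbb R^2\to\mathbb R_+$ is continuous and nondecreasing. It tends to $0$ when either argument tends to $-\infty$ with the other fixed.*

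Following CCGW, put $\mathcal Z=\mathcal X\cup\mathcal Y$, $p=(-a,b)$ and $q=(-n,m)$. Let $Q_x=-\sum_yM_{xy}$ and $Q_y=\sum_xM_{xy}$, where sums run over allowed pairs. This system satisfies assumption 1 with $c=0$, and it satisfies weak substitutes by lemma 1. For every group $G$,

$$Q(p)(G)=\sum_{x\notin G,\ y\in G}M_{xy}(-p_x,p_y)-\sum_{x\in G,\ y\notin G}M_{xy}(-p_x,p_y). \tag{4}$$

### 3.2 Existence

**Corollary 2.** *Let assumption 3 hold with $\mathcal A=\mathcal X\times\mathcal Y$. System (3) is solvable for all positive balanced $(n,m)$ if and only if every $M_{xy}$ is unbounded. In that case, for each $K\in\mathbb R$ there is a solution with $b(\mathcal Y)-a(\mathcal X)=K$.*

*Proof.* See appendix B.6.

CCGW require $M_{xy}$ to diverge in each argument separately. Under that stronger condition we can allow an arbitrary set of pairs.

**Corollary 3.** *Let assumption 3 hold. Suppose that each $M_{xy}$, $xy\in\mathcal A$, is positive and tends to $+\infty$ when either argument does, with the other fixed. The following are equivalent:*

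*(i) system (3) has a solution;*

*(ii) it has a solution in every normalization;*

*(iii) some strictly positive array $(\mu_{xy})_{xy\in\mathcal A}$ has margins $n$ and $m$.*

*Proof.* See appendix B.7.

### 3.3 Example

Exponentially transferable utility leads to the harmonic mean matching function

$$M_{xy}(a_x,b_y)=\frac{2}{e^{-a_x-\alpha_{xy}}+e^{-b_y-\gamma_{xy}}}.$$

This is one of the examples in CCGW, but it does not satisfy their limit assumptions. Since $M_{xy}\le2e^{b_y+\gamma_{xy}}$, no equilibrium exists when some $b_y$ is fixed at a low enough value. By corollary 1, pivotal substitutes fails. Corollary 2 nevertheless gives an equilibrium for all positive balanced populations and every value of $b(\mathcal Y)-a(\mathcal X)$. It also covers $M_{xy}=\min\{e^{a_x+\alpha_{xy}},e^{b_y+\gamma_{xy}}\}$.

## 4 Application 2: Discrete Choice Models

### 4.1 Framework

A consumer of type $\varepsilon$, drawn from a probability space $(\Omega,\mathbb P)$, obtains utility $\mathcal U_z(\delta_z,\varepsilon)\in\mathbb R$ from good $z$. The vector $\delta$ plays the role of $p$.

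**Assumption 4.** *Each $\mathcal U_z$ is measurable in $\varepsilon$, and continuous and strictly increasing in $\delta_z\in\mathbb R$.*

Ties may have positive probability, as happens with finitely many simulated consumers. Let $C(\delta,\varepsilon)$ be the set of optimal goods, and let $\Delta_S$ be the set of probability vectors supported on $S$. The demand correspondence is

$$\sigma(\delta)=\{\mathbb E\,\xi:\ \xi\text{ is measurable and }\xi(\varepsilon)\in\Delta_{C(\delta,\varepsilon)}\text{ for all }\varepsilon\}.$$

### 4.2 Existence

The first result applies to any share system with weak substitutes. It reduces existence for all positive shares to $|\mathcal Z|$ conditions.

**Corollary 4.** *Let $Q$ satisfy assumption 1 and weak substitutes, with values in $\Delta_{\mathcal Z}$. Fix $0\in\mathcal Z$ and $\pi\in\mathbb R$. Every strictly positive $q\in\Delta_{\mathcal Z}$ has an equilibrium with $p_0=\pi$ if and only if*

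$$\sup\{u_z:u\in Q(p),\ p_0=\pi\}=1\quad\text{for every }z\in\mathcal Z. \tag{5}$$

*Proof.* See appendix B.8.

**Corollary 5.** *Let assumption 4 hold, and fix $\pi\in\mathbb R$. Every strictly positive share vector belongs to $\sigma(\delta)$ for some $\delta$ with $\delta_0=\pi$ if and only if, almost surely,*

$$\inf_{t}\mathcal U_z(t,\varepsilon)<\mathcal U_0(\pi,\varepsilon)<\sup_t\mathcal U_z(t,\varepsilon)\quad\text{for all }z\ne0. \tag{6}$$

*Proof.* See appendix B.9.

### 4.3 Examples

In both examples the $\varepsilon_z$ are independent standard Gumbel variables.

**a) Existence without pivotal substitutes.** Take three goods, with $\mathcal U_1=\delta_1+\varepsilon_1$ and $\mathcal U_z=\tanh(\delta_z+\varepsilon_z)$ for $z=0,2$. Condition (6) holds for every $\pi$, so every positive $q$ is attained at every value of the numéraire. Yet pivotal substitutes fails at every such $q$. Indeed, once $\mathbb P(\delta_1+\varepsilon_1>1)>1-q_2$, no value of $\delta_2$ brings good 2 up to its target.

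**b) Nonexistence with full support.** Take $\mathcal U_z=\tanh(\tanh\delta_z+\varepsilon_z)$. The ratio of any two shares is less than $e^2$, so some positive share vectors are never attained. The regularity and support conditions proposed in section 4.2 of CCGW (September 2023 version) hold here. They therefore need to be supplemented by (6).

## 5 Conclusion

For balanced systems with finitely many goods and weak substitutes, weak pivotality characterizes existence under a given normalization. Two-good clearing characterizes existence under all normalizations, and the targets that satisfy it are described, up to closure, by two submodular functions. We have not addressed uniqueness or rates of convergence. Appendix A shows that theorem 2 does not extend to a continuum of goods without further assumptions.

## Appendix A: Additional Results

The first proposition identifies the exact content of pivotal substitutes.

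**Proposition 1.** *Let $Q:E\to\Lambda$ be a continuous function with weak substitutes. Pivotal substitutes holds around $q\in\Lambda$ if and only if the set of equilibria in every normalization is nonempty and compact.*

*Proof.* See appendix B.10.

The second records a property of base polyhedra used for theorem 3(iii).

**Proposition 2.** *The Euclidean projection $\Pi$ onto a nonempty base polyhedron $\mathcal B(g)$ satisfies weak substitutes.*

*Proof.* See appendix B.11.

**A continuum of goods.** The following example is a periodic extension of the map of Alspach (1981). Let $\mathcal Z=[0,1)$, let prices lie in $L^\infty$, and replace sums by integrals. Let $d(r)$ be the distance from $r$ to the nearest integer. Define $Q(p)=p-\Gamma p$, where

$$(\Gamma p)(z)=\begin{cases}p(2z)+d(p(2z)),&z<1/2,\\ p(2z-1)-d(p(2z-1)),&z\ge1/2.\end{cases}$$

The map $\Gamma$ is Lipschitz and preserves both order and integrals. Hence $Q$ is balanced. It satisfies (2), because

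$$\int_{\{p>p'\}}(\Gamma p-\Gamma p')\le\int\big(\Gamma(p\vee p')-\Gamma p'\big)=\int_{\{p>p'\}}(p-p').$$

Take $q=0$. Every integer constant is an equilibrium, so statement (ii) of theorem 2 holds. Statement (iii) follows as in appendix B.3.

On the other hand, $\int(\Gamma p)^2=\int p^2+\int d(p)^2$, so every equilibrium is integer-valued. It is then invariant under the doubling map, and hence constant by ergodicity. No equilibrium satisfies $\int p=1/2$, so statement (i) fails.

## Appendix B: Proofs

We sometimes use the reflected system $\tilde Q(p)=-Q(-p)$ with target $-q$. It inherits assumption 1, with $-c$ in place of $c$, and it inherits weak substitutes.

### B.1 Proof of Lemma 1

Assume the coordinatewise conditions, and let $G=\{p>p'\}$ and $r=p\wedge p'$. Moving from $p'$ to $r$ only lowers prices outside $G$, so $Q(r)(G)\ge Q(p')(G)$. Moving from $r$ to $p$ only raises prices in $G$, so $Q(p)(G^c)\le Q(r)(G^c)$. Balance gives $Q(p)(G)\ge Q(r)(G)$, and (2) follows.

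Conversely, let $x\ne y$, $\eta>0$ and $h\ge0$. By (2), $Q_x(p+\eta1_{\{x\}})\ge Q_x(p+h1_{\{y\}})$. Taking $h=0$ gives monotonicity in $p_x$. Letting $\eta\to0$ gives monotonicity in $p_y$. ∎

### B.2 Proof of Theorem 1

**Part (i).** Suppose that $N$ contains no equilibrium.

*Step 1: a parametrization of $N$.* Let $H=\{v\in\mathbb R^{\mathcal Z}:v(\mathcal Z)=0\}$. For $v\in H$, the function $t\mapsto\psi(v+t\mathbf 1)$ is continuous and strictly increasing. Comparison with a fixed element of $N$ shows that it takes values above and below $K$. It therefore equals $K$ at a unique point $\tau(v)$.

For each $\eta>0$, the inequalities

$$\psi(v'+(\tau(v)-\eta)\mathbf 1)<K<\psi(v'+(\tau(v)+\eta)\mathbf 1)$$

hold at $v'=v$, and hence for $v'$ near $v$. So $\tau$ is continuous, and so is the map $P(v)=v+\tau(v)\mathbf 1$ from $H$ to $N$.

*Step 2: a truncated problem.* Let $H_k$ be the closed Euclidean ball in $H$ with center $0$ and radius $k$. By assumption 1, some compact convex set $C_k\subset H$ contains $Q(P(v))-q$ for every $v\in H_k$. Kakutani's theorem gives a fixed point $(v^k,e^k)\in H_k\times C_k$ of the correspondence

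$$(v,e)\mapsto\Big(\arg\min_{v'\in H_k}v'\cdot e\Big)\times\big(Q(P(v))-q\big).$$

Put $p^k=P(v^k)$ and $u^k=q+e^k\in Q(p^k)$. Since $p^k$ is not an equilibrium, $e^k\ne0$, and so $v^k=-ke^k/\|e^k\|$. Thus

$$\|v^k\|=k,\qquad u^k-q=-\lambda_kv^k\quad\text{for some }\lambda_k>0. \tag{7}$$

*Step 3: failure of weak pivotality.* We have $\|p^k\|\ge\|v^k\|=k$, so we may pass to an escaping subsequence. Let $G$ be any group that separates it. Since $v^k(\mathcal Z)=0$,

$$|\mathcal Z|\,v^k(G)=\sum_{x\in G}\sum_{y\notin G}(p^k_x-p^k_y).$$

Prices in $G$ are bounded below and prices outside $G$ are bounded above, so every term is bounded below. At least one term tends to $+\infty$, because $A\cup B$, $G$ and $G^c$ are all nonempty. Hence $v^k(G)\to+\infty$. By (7), $u^k(G)<q(G)$ for all large $k$. This holds for every separating group, so weak pivotality fails.

**Part (ii).** It remains to prove necessity. Let $p^*\in N$ be an equilibrium, and let $(p^k,u^k)$ be an escaping sequence in $N$. Define

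$$G_k=\{p^k>p^*\}\ \text{ if }A\ne\emptyset,\qquad G_k=\{p^k\ge p^*\}\ \text{ if }A=\emptyset.$$

For large $k$ we have $A\subseteq G_k\subseteq B^c$. If $A\neq\emptyset$, then $G_k$ is nonempty, and it is proper because $p^k\gg p^*$ is impossible in $N$. If $A=\emptyset$, then $G_k$ is proper because $B\ne\emptyset$, and it is nonempty because $p^k\ll p^*$ is impossible.

So $G_k$ is a separating group, and weak substitutes gives $u^k(G_k)\ge q(G_k)$. There are finitely many groups, so one of them occurs infinitely often. ∎

### B.3 Proof of Theorem 2

**(i) implies (ii).** Use the normalizations $\max_zp_z=s-1$ and $\min_zp_z=s+1$.

**(ii) implies (iii).** Fix $G$ and $s$, and write $w=w(G,t,s)$. For $t>\max_z\bar p_z$ we have $\{w>\bar p\}=G$, so every $u\in Q(w)$ satisfies $u(G)\ge q(G)$. For $t<\min_z\underline p_z$ we have $\{\underline p>w\}=G$, so every $u\in Q(w)$ satisfies $u(G)\le q(G)$. The interval $I_{G,s}$ therefore contains $q(G)$.

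**(iii) implies (i).** Take an escaping sequence in a normalization $N$. Neither $A$ nor $B$ equals $\mathcal Z$, since no two points of $N$ are ordered by $\ll$.

Suppose that $A\ne\emptyset$. Choose $s$ with $s>p^k_z$ for all $k$ and all $z\notin A$. By (iii), there are $w=w(A,t,s)$ and $u\in Q(w)$ with $u(A)=q(A)$. For large $k$ we have $\{p^k>w\}=A$, so $u^k(A)\ge q(A)$.

Suppose instead that $A=\emptyset$. Choose $s$ with $s<p^k_z$ for all $k$ and all $z\notin B$. By (iii), there are $w=w(B,t,s)$ and $u\in Q(w)$ with $u(B)=q(B)$. For large $k$ we have $\{p^k>w\}=B^c$, so $u^k(B^c)\ge q(B^c)$.

Hence $Q$ is weakly pivotal on $N$, and theorem 1 applies.

**Statement (iv).** Clearly (i) implies (iv). Now let $Q$ be single-valued, and let $p,p'$ be equilibria. If $p_z\ge p'_z$, lemma 1 gives $Q_z(p\vee p')\le Q_z(p)=q_z$. Otherwise the same bound follows from $p'$. By balance, $p\vee p'$ is an equilibrium. By reflection, so is $p\wedge p'$.

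Under (iv), choose for each $z$ an equilibrium with $p_z=s+1$. The join of these is an equilibrium $\bar p\gg s\mathbf 1$. The meet of equilibria with $p_z=s-1$ gives $\underline p$. So (ii) holds. ∎

### B.4 Proof of Theorem 3

**Part (i).** By theorem 2,

$$\mathcal D(Q)=\{q\in\Lambda:q(G)\in I_{G,s}\text{ for all groups }G\text{ and all }s\}. \tag{8}$$

This set is convex. By theorem 2(ii), each of its points lies in $\mathcal B(f^+)\cap\mathcal B(f^-)$.

Let $u\in Q(p)$. If $p\gg s\mathbf 1$, then $\{w(G,t,s)>p\}=G$ for large $t$, so $\sup I_{G,s}\ge u(G)$. If $p\ll s\mathbf 1$, then $\{p>w(G,t,s)\}=G$ for very negative $t$, so $\inf I_{G,s}\le c-u(G^c)$. Therefore

$$\inf I_{G,s}\le c-f^-(G^c),\qquad f^+(G)\le\sup I_{G,s}. \tag{9}$$

If $q$ satisfies the strict inequalities in the statement, then $c-f^-(G^c)<q(G)<f^+(G)$ for every group. By (8) and (9), $q\in\mathcal D(Q)$.

**Part (ii).** Fix $q^0\in\mathcal D(Q)$.

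*Step 1: the closure.* Let $q\in\mathcal B(f^+)\cap\mathcal B(f^-)$. By (9), $q(G)$ lies in the closure of $I_{G,s}$, while $q^0(G)$ lies in $I_{G,s}$ itself. Hence $(1-\theta)q^0+\theta q\in\mathcal D(Q)$ for $0\le\theta<1$. Letting $\theta\to1$ and using part (i) proves the claim.

*Step 2: submodularity.* We have $f^\pm(S)\ge q^0(S)>-\infty$ for all $S$. Fix $S,S'$ and real numbers $\alpha<f^+(S\cup S')$ and $\beta<f^+(S\cap S')$. Given $s\in\mathbb R$, choose in turn:

- $r\gg(s+1)\mathbf 1$ and $v\in Q(r)$ with $v(S\cup S')>\alpha$, and then $s'>\max_zr_z$;
- $r'\gg s'\mathbf 1$ and $v'\in Q(r')$ with $v'(S\cap S')>\beta$, and then $s''>\max_zr'_z$.

Let $p$ equal $s''$ on $S\cap S'$, equal $s'$ on the rest of $S\cup S'$, and equal $s+1$ elsewhere. Then

$$p\gg s\mathbf 1,\qquad\{p>r\}=S\cup S',\qquad\{p>r'\}=S\cap S'.$$

For $u\in Q(p)$, two applications of (2) give

$$u(S)+u(S')=u(S\cup S')+u(S\cap S')>\alpha+\beta.$$

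The suprema in the definition of $f^+$ are nonincreasing in $s$. Letting $s\to+\infty$ therefore gives $f^+(S)+f^+(S')\ge\alpha+\beta$. Since $\alpha$ and $\beta$ were arbitrary, $f^+$ is submodular.

Let $\tilde f^+$ be the corresponding function for the reflected system. Then $f^-(S)=c+\tilde f^+(S^c)$. The same argument applies to $\tilde f^+$, so $f^-$ is submodular too.

**Part (iii).** Let $\mathcal B^+$ and $\mathcal B^-$ be base polyhedra with a common point $q^0$, and let $\Pi^+$ and $\Pi^-$ be the Euclidean projections onto them. Define

$$Q'(p)=\Pi^+\big(q^0+(p\vee0)\big)+\Pi^-\big(q^0+(p\wedge0)\big)-q^0.$$

This function is continuous with values in $\Lambda$. It satisfies weak substitutes by proposition 2 and lemma 1.

For $p\ge0$ we have $Q'(p)=\Pi^+(q^0+p)\in\mathcal B^+$. For $p\le0$ we have $Q'(p)=\Pi^-(q^0+p)\in\mathcal B^-$. Theorem 2(ii) gives $\mathcal D(Q')\subseteq\mathcal B^+\cap\mathcal B^-$.

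Conversely, let $q\in\mathcal B^+\cap\mathcal B^-$. Since $\mathbf 1$ is normal to $\Lambda$, we have $\Pi^\pm(q+t\mathbf 1)=q$ for all $t$. Hence $Q'(q-q^0+t\mathbf 1)=q$ whenever $|t|$ is large. By theorem 2, $q\in\mathcal D(Q')$. ∎

### B.5 Proof of Theorem 4

Write $F=Q-q$. The function $\rho\mapsto\rho+F_z(\rho,p_{-z})$ is a continuous increasing bijection of $\mathbb R$, so the root $\rho_z$ is well defined. It is nondecreasing in $p$ by lemma 1. It is continuous in $p$ by the argument of step 1 in appendix B.2.

The update is thus a continuous order-preserving self-map of the box, started at the least point. The iterates increase to a fixed point $p$.

Let $z\ne0$. If $p_z>-T$, then $\rho_z\ge p_z$, which gives $F_z(p)\le0$. Likewise, $p_z<T$ gives $F_z(p)\ge0$.

Now let $p^*$ be as in the statement. On $\{p>p^*\}$, each $F_z(p)$ is nonpositive and their sum is nonnegative by (2), so they all vanish. The symmetric argument applies on $\{p<p^*\}$. If $z\ne0$ and $p_z=p^*_z$, then $|p_z|<T$, so $F_z(p)=0$. Finally, $F_0(p)=0$ by balance. ∎

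### B.6 Proof of Corollary 2

**Necessity.** Fix $xy$ and $R>0$. Give each type in $\mathcal X$ mass $1/|\mathcal X|$ and each type in $\mathcal Y$ mass $1/|\mathcal Y|$, and then add $R$ to $n_x$ and to $m_y$. Any solution satisfies

$$M_{xy}(a_x,b_y)\ge n_x-\sum_{y'\ne y}m_{y'}\ge R-1.$$

So $M_{xy}$ is unbounded.

**Sufficiency.** By monotonicity, each $M_{xy}$ tends to $+\infty$ when both arguments do. Take an escaping sequence in $N=\{p:p(\mathcal Z)=K\}$. Because the sum of prices is fixed, both $A$ and $B$ are nonempty. Thus $A$ and $B^c$ are separating groups.

By assumption 3, the second sum in (4) tends to $0$ for $G=A$ and for $G=B^c$. Indeed, in each of its terms one argument tends to $-\infty$ and the other is bounded above. At least one of three cases occurs.

- If $A\subseteq\mathcal X$, then $\liminf_kQ(p^k)(A)\ge0>-n(A)=q(A)$.
- If $B\subseteq\mathcal Y$, then $\liminf_kQ(p^k)(B^c)\ge0>-m(B)=q(B^c)$.
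- If there are $y\in A\cap\mathcal Y$ and $x\in B\cap\mathcal X$, then the first sum in (4) for $G=A$ contains $M_{xy}(-p^k_x,p^k_y)\to+\infty$. So $Q(p^k)(A)\to+\infty$.

Hence $Q$ is weakly pivotal on $N$, and theorem 1 applies. ∎

### B.7 Proof of Corollary 3

Statement (ii) implies (i). Statement (i) implies (iii), with $\mu_{xy}=M_{xy}(a_x,b_y)$.

Assume (iii). For every group $G$,

$$q(G)=\sum_{x\notin G,\ y\in G}\mu_{xy}-\sum_{x\in G,\ y\notin G}\mu_{xy}.$$

At $w=w(G,t,s)$, the terms of the first sum in (4) are $M_{xy}(-s,t)$, and those of the second are $M_{xy}(-t,s)$. For large $t$, the former exceed $\mu_{xy}$ and the latter are below $\mu_{xy}$. Hence $Q(w)(G)\ge q(G)$, even if one or both sums are empty. For very negative $t$, the inequalities are reversed. So $q(G)\in I_{G,s}$, and theorem 2 gives (ii). ∎

### B.8 Proof of Corollary 4

Necessity follows by letting $q$ approach each vertex of $\Delta_{\mathcal Z}$.

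For sufficiency, fix a strictly positive $q$. By (5), for each $z$ there are $r^z$ with $r^z_0=\pi$ and $v^z\in Q(r^z)$ with $v^z_z\ge1-\min_yq_y$. Then $v^z(G)\ge q(G)$ for every group $G$ that contains $z$.

Take an escaping sequence in $\{p_0=\pi\}$, and let $k$ be large.

- If $A\ne\emptyset$, pick $z\in A$ and let $G_k=\{p^k>r^z\}$. This set contains $A$ and is disjoint from $B\cup\{0\}$.
- If $A=\emptyset$, put $z=0$ and let $G_k=\{p^k\ge r^0\}$. This set contains $0$ and is disjoint from the nonempty set $B$.

In both cases $G_k$ is a separating group that contains $z$. Weak substitutes gives $u^k(G_k)\ge v^z(G_k)\ge q(G_k)$. Some group occurs infinitely often, so theorem 1 applies. ∎

### B.9 Proof of Corollary 5

*Step 1: assumption 1.* Conditioning on the set of optimal goods gives

$$\sigma(\delta)=\sum_{S\ne\emptyset}\mathbb P\big(C(\delta,\varepsilon)=S\big)\,\Delta_S.$$

This set is nonempty, compact and convex.

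Let $\delta^k\to\delta$. For each $\varepsilon$, continuity gives $C(\delta^k,\varepsilon)\subseteq C(\delta,\varepsilon)$ for large $k$. So the probability $\eta_k$ that this inclusion fails tends to $0$. Modifying $\xi$ on that event shows that every point of $\sigma(\delta^k)$ is within $\ell_1$ distance $2\eta_k$ of $\sigma(\delta)$. Hence $\sigma$ is upper hemicontinuous.

*Step 2: weak substitutes.* Let $G=\{\delta>\delta'\}$. Suppose that some $x\in G$ is optimal for $\varepsilon$ at $\delta'$. Then for every $y\notin G$,

$$\mathcal U_x(\delta_x,\varepsilon)>\mathcal U_x(\delta'_x,\varepsilon)\ge\mathcal U_y(\delta'_y,\varepsilon)\ge\mathcal U_y(\delta_y,\varepsilon),$$

so $C(\delta,\varepsilon)\subseteq G$. Any choice rules $\xi$ at $\delta$ and $\xi'$ at $\delta'$ therefore satisfy $\xi(\varepsilon)(G)\ge\xi'(\varepsilon)(G)$ for all $\varepsilon$. Taking expectations gives (2).

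*Step 3: (5) and (6) are equivalent.* Assume (6), and keep $\delta_0=\pi$. For $z\ne0$, set $\delta_z=t$ and $\delta_y=-t$ for $y\notin\{0,z\}$. As $t\to+\infty$, almost every consumer eventually has $z$ as the only optimal good. Setting $\delta_y=-t$ for all $y\neq0$ does the same for good $0$. So (5) holds.

If (6) fails, then for some $z\ne0$ one of two events has positive probability. On the first, $\sup_t\mathcal U_z(t,\varepsilon)\le\mathcal U_0(\pi,\varepsilon)$, and strict monotonicity implies that $z$ is never optimal. On the second, $\inf_t\mathcal U_z(t,\varepsilon)\ge\mathcal U_0(\pi,\varepsilon)$, and good $0$ is never optimal. In either case (5) fails. Corollary 4 completes the proof. ∎

### B.10 Proof of Proposition 1

Assume pivotal substitutes. The set of equilibria in a normalization is closed, and it is nonempty by corollary 1. If it were unbounded, there would be an escaping sequence with $u^k=q$. In the proof that (iii) implies (i) in appendix B.3, we can now choose $t$ so that $u(A)>q(A)$ in the first case and $u(B)<q(B)$ in the second. This yields $q(A)>q(A)$ or $q(B^c)>q(B^c)$, a contradiction.

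Conversely, suppose that every normalization contains an equilibrium and that pivotal substitutes fails. Write $F=Q-q$. After reflection if necessary, there are a group $G$ and fixed prices $p_{G^c}$ such that $F(p)(G)\le0$ at vectors $p$ whose prices in $G$ are all arbitrarily high. By theorem 2, some equilibrium $p^*$ exceeds the fixed prices on $G^c$. For $T>0$, consider the simplex

$$R_T=\{r\ge p^*:\ r=p^*\text{ on }G^c,\ (r-p^*)(G)=T\}.$$

Let $r\in R_T$. One of the vectors $p$ above satisfies $\{p>r\}=G$, so $F(r)(G)\le0$ by (2). Also, $F_z(r)\le0$ whenever $r_z=p^*_z$, by lemma 1.

By Kakutani's theorem, some $r\in R_T$ minimizes $r'\cdot F(r)$ over $r'\in R_T$. For this $r$, each $z$ with $r_z>p^*_z$ satisfies $F_z(r)=\min_{y\in G}F_y(r)\le0$. Thus $F(r)\le0$, and balance gives $F(r)=0$.

Since $T$ is arbitrary, for any $z\notin G$ the normalization $\{p_z=p^*_z\}$ contains an unbounded set of equilibria. ∎

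### B.11 Proof of Proposition 2

The map $\Pi$ is continuous and balanced. Let $p\ge p'$ with $p_x=p'_x$, and put $u=\Pi(p)$ and $u'=\Pi(p')$. It suffices to show that $u_x\le u'_x$. Own-price monotonicity then follows from balance, and lemma 1 applies. Suppose that $u_x>u'_x$.

Call a set $S$ *tight* for $u$ if $u(S)=g(S)$. By submodularity, tight sets are closed under union and intersection. Let $S$ be the largest set that is tight for $u$ and omits $x$. Let $S'$ be the smallest set that is tight for $u'$ and contains $x$. Then

$$u(S'\setminus S)\le g(S\cup S')-g(S)\le g(S')-g(S\cap S')\le u'(S'\setminus S).$$

Since $x\in S'\setminus S$, some $y\in S'\setminus S$ has $u_y<u'_y$.

Put $h=1_{\{y\}}-1_{\{x\}}$. No set tight for $u$ contains $y$ without $x$, and no set tight for $u'$ contains $x$ without $y$. So $u+\eta h$ and $u'-\eta h$ lie in $\mathcal B(g)$ for small $\eta>0$. The optimality conditions for the two projections give $(p-u)\cdot h\le0\le(p'-u')\cdot h$. Therefore

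$$0\le p_y-p'_y=(p-p')\cdot h\le(u-u')\cdot h<0,$$

a contradiction. ∎
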